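\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{One class, one neighbor: A simplified proof of the generalization bound for SStaGCN}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cai, Xiong and Lv gave a generalization bound for the two-layer graph convolutional network (GCN) in their SStaGCN model. Their proof combines scalar and vector contraction inequalities, a decomposition over neighbor positions, and a spectral estimate. We give a shorter proof by drawing one random class and one random neighbor for each labeled node. A single elementary comparison then removes the loss, the softmax and the graph together, and leaves an ordinary scalar ReLU network. McDiarmid's inequality is the only result quoted without proof. The resulting bound implies the original one, has a smaller constant, and depends on the graph only through the degrees of the labeled nodes.
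\end{abstract}

\noindent\emph{Keywords:} Graph convolutional network; generalization bound; Rademacher complexity.

\noindent Mathematics Subject Classification 2010: 68T05, 68Q32

\section{Introduction}\label{sec:intro}

Graph convolutional networks \cite{KW} classify a node by mixing its features with those of nearby nodes. The SStaGCN model of Cai, Xiong and Lv \cite{CXL} applies such a network to features produced by an ensemble of classifiers. Its guarantee, Theorem 1 of \cite{CXL}, bounds the generalization gap of a $K$-class, two-layer GCN in terms of the Frobenius norms of the weights, independently of the hidden width.

Two features separate this problem from the textbook case of a two-layer network. The loss sees $K$ outputs at once, and each output involves a whole neighborhood. In \cite{CXL}, the first is treated by a vector contraction inequality whose constant comes from the sharp Khintchine inequality. The second is treated by numbering the neighbors, bounding one Rademacher process for each position, and estimating spectral norms on subgraphs. Can both difficulties be removed in one step?

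They can, because both are averages. A change in the loss is bounded by a multiple of the average change in the logits, and each logit is an average over neighbors. The elementary proof of the scalar contraction principle lets us replace such an average by one random term.

Our contributions are the following.
\begin{itemize}
\item We derive the Rademacher estimate behind the theorem from one short comparison lemma. No Khintchine inequality, doubly indexed signs, decomposition over neighbor positions or spectral bound is used.
\item We obtain the bound of \cite{CXL} uniformly over the weights. The constant $2\sqrt2$ improves to $2$, and the graph factor improves to the square root of the largest degree of a labeled node.
\end{itemize}

Section \ref{sec:related} discusses earlier arguments. Section \ref{sec:main} describes the method and states the theorem. Section \ref{sec:examples} gives two examples that explain its hypotheses, and Section \ref{sec:concl} concludes. The Appendix contains the complete proof.

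\section{Related Work}\label{sec:related}

{\bf Generalization of graph convolutional networks}

The closest predecessor of \cite{CXL} is the bound of Lv \cite{Lv} for scalar outputs and equal degrees, which already uses neighbor positions and the spectral estimate. Yang et al.\ \cite{Yang} recently adapted that argument to functional time series. Esser et al.\ \cite{Esser} studied transductive Rademacher complexity, while Wang et al.\ \cite{Wang} obtained a bound involving the number of nonzero entries of the graph filter.

For graph classification, Garg et al.\ \cite{Garg} wrote the output as an expectation over computation trees, and bounded the complexity of graphs by that of trees. This is the nearest precedent we know for our random neighbor. Neighbor sampling is also familiar as a training device \cite{Hamilton}.

\medskip\noindent
{\bf Contraction and norm-based bounds}

Our proof stays within the Rademacher framework of \cite{BM}. The contraction principle is due to Ledoux and Talagrand \cite{LT}, and Meir and Zhang \cite{MZ} gave a short proof by replacing one summand at a time. Maurer \cite{Maurer} extended their method to vectors, taking the constant $\sqrt2$ from Szarek's sharp Khintchine inequality. Zatarain-Vera \cite{ZV} gave a version with stable variables.

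Lemma \ref{lem:compare} below is the replacement step of \cite{MZ,Maurer}, and we claim no novelty for it. The reduction of a ReLU network to one neuron by homogeneity is also standard \cite{NTS,GRS}. The simplification lies in the process we compare with: it looks at just one class and one neighbor per labeled node.

\section{The proposed approach: one class, one neighbor}\label{sec:main}

\subsection{Graph convolutional networks}

Fix a simple undirected graph on $[N]=\{1,\dots,N\}$. Let $N(i)$ consist of $i$ and its neighbors, and put $q_i=|N(i)|$, which we call the degree of $i$. The normalized adjacency matrix has entries $\hat A_{iv}=(q_iq_v)^{-1/2}$ for $v\in N(i)$, and zero otherwise. Let $X\in\R^{N\times d}$ have rows ${\bf x}_1,\dots,{\bf x}_N$. For SStaGCN these are the features after stacking and aggregation. As in \cite{CXL}, the graph and the features are regarded as fixed, so they do not depend on the sample.

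For $W=(W^{(0)},W^{(1)})\in\R^{d\times H}\times\R^{H\times K}$, the logits and the prediction at node $i$ are
\[
Z(W)=\hat A\,{\rm ReLU}(\hat AXW^{(0)})W^{(1)},\qquad
f_W(i)={\rm softmax}(Z_{i\cdot}(W)).
\]
Write ${\bf w}_t\in\R^d$ for the columns of $W^{(0)}$ and ${\bf u}_t=(u_{tk})_k\in\R^K$ for the rows of $W^{(1)}$. All vectors are treated as columns. We use $a^+=\max(a,0)$ and $a^-=(-a)^+$, entrywise for vectors.

\subsection{Neighbor sampling}

Given a node $i$, draw $v$ uniformly from $N(i)$ and form the \emph{sampled feature}
\begin{equation}\label{eq:xi}
\xi=\sqrt{q_i/q_v}\sum_{r\in N(v)}\hat A_{vr}{\bf x}_r .
\end{equation}
Consider also the ordinary two-layer network with the same weights,
\[
g_W(\xi,k)=\sum_{t=1}^H u_{tk}\langle{\bf w}_t,\xi\rangle^+ .
\]
Lemma \ref{lem:sample} shows that $Z_{ik}(W)$ is the mean of $g_W(\xi,k)$, and that the degree of $v$ cancels from the bound on $\|\xi\|_2$.

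\subsection{The proposed approach}

For each labeled node we draw a sampled feature $\xi_j$ and a uniform class $\kappa_j$. The Rademacher sum of the losses is then bounded in three steps.
\begin{enumerate}
\item Replace the $j$-th loss by a multiple of the scalar $g_W(\xi_j,\kappa_j)$.
\item Pass from this network to a single neuron by homogeneity.
\item Replace the neuron by a linear function and compute a second moment.
\end{enumerate}
Steps 2 and 3 are essentially the usual argument for a scalar network without a graph. All the work specific to a multi-class GCN is done in Step 1.

\subsection{Generalization bound}

Let $(i_1,y_1),\dots,(i_n,y_n)$ be independent node--label pairs, and let $\Omega=\{i_1,\dots,i_n\}$. For a fixed predictor $f$, set
\[
\mathcal E_n(f)=\frac1n\sum_{j=1}^nL(y_j,f(i_j)),\qquad
\mathcal E(f)=\E\,\mathcal E_n(f).
\]
For an i.i.d.\ sample, $\mathcal E$ is the population risk. Fixed nodes with independent labels are also allowed. The loss $L$ takes values in $[0,1]$. This normalization is implicit in \cite{CXL}, through its use of the risk bound of \cite{BM}, and Section \ref{sec:ex1} shows that it cannot be omitted.

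The bound of \cite{CXL} involves an integer $q$ and nonnegative numbers $M_1,\dots,M_q$. Its statement and its proof use them slightly differently, so we allow either convention.
\begin{itemize}
\item[(a)] As in the statement: $q\ge q_i$ and $M_s\ge\hat A_{iv}$ for all $i\in\Omega$, $v\in N(i)$ and $s\le q$.
\item[(b)] As in the proof: $q\ge q_v$ for all $i\in\Omega$ and $v\in N(i)$, and $M_s\ge\hat A_{iv}$ whenever $i\in\Omega$ and $v$ is the $s$-th element of $N(i)$ in a fixed order.
\end{itemize}
In particular, the defining maxima may be taken over the whole graph.

\begin{theorem}\label{thm:main}
Let $\|{\bf x}_i\|_2\le R$ for all $i$, and let $L(y,\cdot)$ be $\alpha_L$-Lipschitz for the Euclidean norm, or merely for the $\ell_1$ norm. Put $q_\Omega=\max_{i\in\Omega}q_i$, and let $0<\delta<1$. With probability at least $1-\delta$, every $f=f_W$ with $\|W^{(0)}\|_F\le B_1$ and $\|W^{(1)}\|_F\le B_2$ satisfies
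\begin{equation}\label{eq:new}
\mathcal E(f)\le\mathcal E_n(f)+\frac{2\alpha_LKB_1B_2R\sqrt{q_\Omega}}{\sqrt n}+\sqrt{\frac{2\log(2/\delta)}{n}} .
\end{equation}
Consequently, under either (a) or (b), and for every $1\le m\le n$,
\begin{equation}\label{eq:old}
\mathcal E(f)\le\mathcal E_n(f)+\frac{2\alpha_L\sqrt{2q}\,KB_1B_2R\sum_{s=1}^qM_s}{\sqrt m}+\sqrt{\frac{2\log(2/\delta)}{n}} .
\end{equation}
\end{theorem}

\begin{remark}
Inequality \eqref{eq:old} is Theorem 1 of \cite{CXL}. That paper denotes the sample size by $m$ when it defines the empirical risk and by $N$ in its concentration lemma. Taking $n=N$ gives the display printed there, and taking $n=m$ gives the version for $m$ labeled examples.
\end{remark}

\begin{remark}
The proof in \cite{CXL} equates the supremum of a norm with the supremum of a signed sum. Since ReLU is not odd, this omits an absolute value. Our Step 2 keeps both signs at the cost of a factor $2$, which is recovered because softmax is $\frac12$-Lipschitz. No other property of softmax is used, so the theorem also holds for $K=1$ with a sigmoid output.
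\end{remark}

\section{Examples}\label{sec:examples}

These examples justify the way the hypotheses are stated. The proof does not use them.

\subsection{The range of the loss and the sample size}\label{sec:ex1}

Let the labels be fair bits and let $L(y,p)=cy$, so that $\alpha_L=0$. With probability at least $1/4$, fewer than half of the labels equal $1$, and then $\mathcal E-\mathcal E_n\ge c/(2n)$. Letting $c\to\infty$ shows that \eqref{eq:old} fails without a bound on the loss. Taking $c=1$ and adding isolated nodes shows that its last term must involve the size of the sample rather than the size of the graph.

\subsection{The conventions for $q$ and $M_s$}

One cannot take $q$ from (a) and $M_s$ from (b). Consider $n^2$ disjoint copies of the complete bipartite graph with sides of sizes $a$ and $a^3$. Give every node of copy $c$ the standard basis vector ${\bf e}_c$ as its feature. Sample nodes uniformly from the large sides, with independent uniform labels in $\{1,2\}$. Let $K=2$ and $L(y,p)=1-p_y$, so that $\mathcal E(f)=1/2$ for all $f$. List each node first in its own neighborhood. The mixed convention then allows $q=a+1$ and $\sqrt q\sum_sM_s\le2/\sqrt a$.

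With probability at least $1/2$, the sampled nodes lie in distinct copies. Take $W^{(0)}=I$. Let the row of $W^{(1)}$ for the copy containing $i_j$ be $4{\bf e}_{y_j}$, and let the other rows vanish. These weights are admissible for $B_1=n$ and $B_2=4\sqrt n$. Since
\[
(\hat A^2{\bf 1})_{i_j}\ge\frac{a^4}{(a+1)(a^3+1)}\ge\frac14,
\]
we get $\mathcal E_n(f_W)\le1/(1+e)<0.27$. Fixing $\delta=1/4$ and a large $n$, and letting $a\to\infty$, contradicts the mixed version of \eqref{eq:old}.

\section{Conclusion}\label{sec:concl}

Sampling one class and one neighbor reduces the generalization bound for SStaGCN to the bound for a scalar two-layer ReLU network. The reduction also shows that the degrees of unlabeled nodes need not enter the bound. Like the original theorem, the result treats the input features as fixed. Accounting for base classifiers trained on the same labels would require a separate argument.

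\section*{Appendix}

We prove three lemmas and then the theorem. Throughout, $\sigma_1,\sigma_2,\dots$ are independent uniform signs, independent of all other variables. Suprema over $W$ are subject to the two norm constraints. The first lemma is the replacement argument of \cite{MZ,Maurer}.

\begin{lemma}\label{lem:compare}
Let $a_1,\dots,a_n$ be bounded real functions on a nonempty set $\Theta$. Let $b_1,\dots,b_n$ be independent random functions, each drawn from a finite family of bounded real functions on $\Theta$. If
\[
|a_j(\theta)-a_j(\theta')|\le\E|b_j(\theta)-b_j(\theta')|\qquad\text{for all }j,\theta,\theta',
\]
then $\E\sup_\theta\sum_j\sigma_ja_j(\theta)\le\E\sup_\theta\sum_j\sigma_jb_j(\theta)$.
\end{lemma}

\begin{proof}
For bounded functions $F,a$ and a uniform sign $\sigma$, symmetry in $\theta,\theta'$ gives
\[
\E\sup(F+\sigma a)=\tfrac12\sup_{\theta,\theta'}\big(F(\theta)+F(\theta')+|a(\theta)-a(\theta')|\big).
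\]
By the hypothesis and $\sup\E\le\E\sup$, it follows that $\E\sup(F+\sigma_ja_j)\le\E\sup(F+\sigma_jb_j)$. Apply this for $j=1,\dots,n$, conditionally on $F=\sum_{l<j}\sigma_lb_l+\sum_{l>j}\sigma_la_l$.
\end{proof}

\begin{lemma}\label{lem:sample}
The sampled feature \eqref{eq:xi} of node $i$ satisfies $\|\xi\|_2\le R\sqrt{q_i}$ and $\E\,g_W(\xi,k)=Z_{ik}(W)$.
\end{lemma}

\begin{proof}
The sum in \eqref{eq:xi} has $q_v$ terms, each of norm at most $R/\sqrt{q_v}$, which gives the bound. The identity follows from the positive homogeneity of ReLU and $q_i^{-1}\sqrt{q_i/q_v}=\hat A_{iv}$.
\end{proof}

The next lemma is the core of the proof.

\begin{lemma}\label{lem:core}
For any fixed finite list of pairs $(i_j,y_j)$,
\[
\E\sup_W\sum_j\sigma_jL(y_j,f_W(i_j))\le\alpha_LKB_1B_2R\Big(\sum_jq_{i_j}\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1.} Independently for each $j$, draw a sampled feature $\xi_j$ of $i_j$ and an independent uniform class $\kappa_j\in[K]$. For $p={\rm softmax}(z)$ we have
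\[
\|\partial p/\partial z_k\|_1=\|p_k({\bf e}_k-p)\|_1=2p_k(1-p_k)\le\tfrac12 .
\]
Together with Lemma \ref{lem:sample}, this yields
\begin{align*}
|L(y_j,f_W(i_j))-L(y_j,f_{W'}(i_j))|
&\le\frac{\alpha_L}2\sum_k|Z_{i_jk}(W)-Z_{i_jk}(W')|\\
&\le\frac{\alpha_LK}2\,\E|g_W(\xi_j,\kappa_j)-g_{W'}(\xi_j,\kappa_j)| .
\end{align*}
Hence, by Lemma \ref{lem:compare},
\begin{equation}\label{eq:s1}
\E\sup_W\sum_j\sigma_jL(y_j,f_W(i_j))\le\frac{\alpha_LK}2\,\E\sup_W\sum_j\sigma_jg_W(\xi_j,\kappa_j).
\end{equation}

\emph{Step 2.} Condition on all $\xi_j,\kappa_j$. For $V\in\R^{d\times K}$ put $T(V)=\sum_j\sigma_j\langle V,\xi_j{\bf e}_{\kappa_j}^\top\rangle^+$, with the Frobenius inner product. If ${\bf u}\ge0$ entrywise, then $T({\bf w}{\bf u}^\top)=\sum_j\sigma_ju_{\kappa_j}\langle{\bf w},\xi_j\rangle^+$. Since $T$ is positively homogeneous and $\sum_t\|{\bf w}_t\|_2\|{\bf u}_t^\pm\|_2\le B_1B_2$ by Cauchy--Schwarz,
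\begin{align}
\sum_j\sigma_jg_W(\xi_j,\kappa_j)
&=\sum_t\Big(T\big({\bf w}_t({\bf u}_t^+)^\top\big)-T\big({\bf w}_t({\bf u}_t^-)^\top\big)\Big)\notag\\
&\le B_1B_2\Big(\sup_{\|V\|_F\le1}T(V)+\sup_{\|V\|_F\le1}(-T(V))\Big).\label{eq:s2}
\end{align}

\emph{Step 3.} The two suprema have the same expectation, by symmetry of the signs. As $|a^+-b^+|\le|a-b|$, Lemma \ref{lem:compare} with the deterministic functions $b_j(V)=\langle V,\xi_j{\bf e}_{\kappa_j}^\top\rangle$ bounds this expectation by
\[
\E_\sigma\Big\|\sum_j\sigma_j\xi_j{\bf e}_{\kappa_j}^\top\Big\|_F
\le\Big(\sum_j\|\xi_j\|_2^2\Big)^{1/2}\le R\Big(\sum_jq_{i_j}\Big)^{1/2}.
\]
Substituting into \eqref{eq:s2} and then \eqref{eq:s1} proves the lemma.
\end{proof}

It remains to pass from Rademacher sums to risks, the step that \cite{CXL} quotes from \cite{BM}. We write it out, using McDiarmid's inequality \cite{McD}: if a function $\Phi$ of $n$ independent variables changes by at most $1/n$ when any one variable is changed, then $\mathbb P(\Phi>\E\Phi+t)\le e^{-2nt^2}$ for all $t>0$.

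\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $C=2\alpha_LKB_1B_2R$ and $\epsilon=\sqrt{2\log(2/\delta)/n}$. We may assume $\epsilon\le1$, since the loss lies in $[0,1]$. For a deterministic threshold $D\ge1$, let
\[
\ell_j(W)=L(y_j,f_W(i_j))\,{\bf 1}\{q_{i_j}\le D\},\qquad
\Phi=\sup_W\frac1n\sum_j\big(\E\ell_j(W)-\ell_j(W)\big).
\]
Let $\ell_j'$ be computed from an independent copy of the sample. The differences $\ell_j'-\ell_j$ are independent and symmetric, so
\[
n\,\E\Phi\le\E\sup_W\sum_j\sigma_j(\ell_j'-\ell_j)\le2\,\E\sup_W\sum_j\sigma_j\ell_j\le C\sqrt{nD}.
\]
The last step is Lemma \ref{lem:core}, applied conditionally on the sample to the pairs with $q_{i_j}\le D$. By McDiarmid's inequality, with probability at least $1-\delta/2$,
\begin{equation}\label{eq:Phi}
\Phi\le C\sqrt{D/n}+\epsilon/2 .
\end{equation}
If $D$ is the largest degree in the graph, this already gives \eqref{eq:new} with $D$ in place of $q_\Omega$.

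To obtain the observed maximum $q_\Omega$, take instead the least $D$ with $\mathbb P(q_\Omega\le D)>\delta/2$. The probabilities $\pi_j=\mathbb P(q_{i_j}>D)$ satisfy $\delta/2<\prod_j(1-\pi_j)\le e^{-\sum_j\pi_j}$. Therefore, for every $W$,
\[
\mathcal E(f_W)-\mathcal E_n(f_W)\le\Phi+\frac1n\sum_j\pi_j\le\Phi+\frac{\epsilon^2}2\le\Phi+\frac\epsilon2 .
\]
By minimality, $D\le q_\Omega$ with probability at least $1-\delta/2$. A union bound with \eqref{eq:Phi} proves \eqref{eq:new}.

Finally, let $i\in\Omega$. Under (a), $\sum_sM_s\ge q\hat A_{ii}=q/q_i\ge\sqrt{q_i/q}$. Under (b), $\sum_sM_s\ge\sum_{v\in N(i)}\hat A_{iv}\ge\sqrt{q_i/q}$. In both cases $\sqrt{q_\Omega}\le\sqrt q\sum_sM_s$, so \eqref{eq:new} implies \eqref{eq:old}.
\end{proof}

\begin{remark}
Inequality \eqref{eq:old} under (b) also holds for symmetric nonnegative edge weights, where $\hat A=\tilde D^{-1/2}\tilde A\tilde D^{-1/2}$, $\tilde A=A+I$, and $\tilde D$ holds the row sums of $\tilde A$. Put $\rho_i=\sum_v\hat A_{iv}$, draw $v$ with probability $\hat A_{iv}/\rho_i$, and take $\xi=\rho_i\sum_r\hat A_{vr}{\bf x}_r$. Since $\tilde A_{vr}\le\tilde D_{rr}$, we have $\sum_r\hat A_{vr}^2\le1$, and so $\rho_v^2\le|N(v)|$. Lemma \ref{lem:sample}, and hence \eqref{eq:new}, then holds with $q_i$ replaced by $\rho_i^2\max_{v\in N(i)}|N(v)|$. For $i\in\Omega$ this is at most $q(\sum_sM_s)^2$.
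\end{remark}

\begin{thebibliography}{99}

\bibitem{BM} P. L. Bartlett and S. Mendelson. Rademacher and Gaussian complexities: Risk bounds and structural results. \emph{J. Mach. Learn. Res.}, 3:463--482, 2002.

\bibitem{CXL} J. Cai, Z. Xiong and S. Lv. SStaGCN: Simplified stacking based graph convolutional networks. arXiv:2111.08228, 2021.

\bibitem{Esser} P. M. Esser, L. Chennuru Vankadara and D. Ghoshdastidar. Learning theory can (sometimes) explain generalisation in graph neural networks. In \emph{NeurIPS}, 2021.

\bibitem{Garg} V. K. Garg, S. Jegelka and T. Jaakkola. Generalization and representational limits of graph neural networks. In \emph{ICML}, 2020.

\bibitem{GRS} N. Golowich, A. Rakhlin and O. Shamir. Size-independent sample complexity of neural networks. In \emph{COLT}, 2018.

\bibitem{Hamilton} W. L. Hamilton, R. Ying and J. Leskovec. Inductive representation learning on large graphs. In \emph{NeurIPS}, 2017.

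\bibitem{KW} T. N. Kipf and M. Welling. Semi-supervised classification with graph convolutional networks. In \emph{ICLR}, 2017.

\bibitem{LT} M. Ledoux and M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem{Lv} S. Lv. Generalization bounds for graph convolutional neural networks via Rademacher complexity. arXiv:2102.10234, 2021.

\bibitem{Maurer} A. Maurer. A vector-contraction inequality for Rademacher complexities. In \emph{ALT}, 2016. arXiv:1605.00251.

\bibitem{McD} C. McDiarmid. On the method of bounded differences. In \emph{Surveys in Combinatorics}, pages 148--188. Cambridge University Press, 1989.

\bibitem{MZ} R. Meir and T. Zhang. Generalization error bounds for Bayesian mixture algorithms. \emph{J. Mach. Learn. Res.}, 4:839--860, 2003.

\bibitem{NTS} B. Neyshabur, R. Tomioka and N. Srebro. Norm-based capacity control in neural networks. In \emph{COLT}, 2015.

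\bibitem{Wang} P. Wang, L. Bai, X. Yang, R. Y. D. Xu and J. Liang. Rethinking generalization in graph neural networks: A structural complexity perspective. arXiv:2605.13597, 2026.

\bibitem{Yang} W. Yang, H. Wang, H. L. Shang and J. Wu. Forecasting network-linked functional time series. arXiv:2612.01135, 2026.

\bibitem{ZV} O. Zatarain-Vera. A vector-contraction inequality for Rademacher complexities using $p$-stable variables. arXiv:1912.10136, 2019.

\end{thebibliography}

\end{document}
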